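\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Localization transitions in nearly equitable core-periphery graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an equitable core-periphery graph every node of a $k$-regular core carries exactly $k'$ leaves. We let the numbers of leaves fluctuate independently on the scale $\sqrt{k'}$, assuming a positive continuous limiting density and mild tail bounds. We study the unweighted adjacency operator of the limiting tree when $k'$ is large but finite.
For every $k\ge3$ we prove that a stability index of the cavity equations decides the spectral type, although the disorder is discrete. The spectrum is purely absolutely continuous on supercritical compact windows of the rescaled energy, and pure point on subcritical ones.

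For large $k$ we compute two phase diagrams. With Poisson numbers of leaves, the transitions occur within $O(k^{-1/2})$ of the two block eigenvalues of the equitable graph and of their negatives. With suitable bounded numbers of leaves, any finite pattern of extended and localized intervals is realized, after rescaling and up to arbitrarily narrow margins.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

A signal injected into a network may spread or may remain trapped near its source. The spectral density does not tell these behaviours apart. One needs to know at which energies the states are extended and at which they are localized.

Equitable graphs \cite{NM} are an exactly solvable model of block structure. Barucca \cite{B} treated a $k$-regular core with $k'$ leaves on each node and proposed it as a benchmark for core-periphery networks. His solution is expressed through
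\begin{equation}\label{eq:mu}
\mu(\lambda)=\lambda-k'/\lambda .
\end{equation}
The bands are $|\mu|\le2\sqrt{k-1}$. The two block eigenvalues $\lambda_\pm=k/2\pm\sqrt{k^2/4+k'}$ solve $\mu=k$ and lie outside the bands. Exact regularity is lost, however, as soon as the periphery nodes choose their core neighbours at random. We ask what then happens to the states.

Eliminating the leaves produces an Anderson model on the core. For the Anderson model on a regular tree, Abou-Chacra, Anderson and Thouless \cite{AAT} predicted that localization is equivalent to the stability of real solutions of the cavity equations. Localized and extended regimes were established in \cite{AM,A94} and \cite{Kl}. Aizenman and Warzel \cite{AW} gave a nearly complete criterion and found extended states up to energy $k$ at weak unbounded disorder. For large degree, Bapst \cite{Ba} located the transition asymptotically, and Aggarwal and Lopatto \cite{AL} proved that it is sharp; see \cite{LL} for finite graphs. The localization results and criteria in these works assume that the potential has a density. In an unweighted graph the potential is discrete, and the methods for discrete potentials in \cite{CKM,DS,Im} are designed for Euclidean lattices.

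For unweighted random trees, absolutely continuous spectrum is known in many cases \cite{ABo,GW}. So are atoms caused by finite subgraphs \cite{Sa}, and localization on radial trees \cite{DFS}, which are effectively one-dimensional. Alt, Ducatez and Knowles \cite{ADK} found localized and extended phases in Erd\H{o}s--R\'enyi graphs whose mean degree diverges with their size.

Here the mean degree is fixed. We assume that the numbers of leaves fluctuate on the scale $\sqrt{k'}$, as in hypothesis (H) below, and that $k'$ is large. Theorem~\ref{thm:main} proves the stability criterion for every $k\ge3$, on compact windows of $\mu$ that are entirely supercritical or entirely subcritical. For large $k$, Theorem~\ref{thm:poisson} places the transitions of the Poisson periphery at $|\mu|=k+O(k^{-1/2})$, so they are marked by the block eigenvalues of the benchmark and lie far from its band edges. Also for large $k$, Theorem~\ref{thm:design} shows that unweighted trees of bounded degree approximate any finite phase diagram after rescaling. We do not prove that each transition occurs at a single point.

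Two ideas drive the proofs. First, the inversion in the cavity recursion is curved, and this preserves a smoothness that the disorder itself lacks. Second, the cavity variables read downwards from the root form a branching Markov chain. Resonant delocalization then follows from the survival of a Galton--Watson process, in place of the second moment analysis of \cite{AW}.

Section~\ref{sec:model} defines the ensemble. Section~\ref{sec:cavity} derives the criterion from the cavity equations. Section~\ref{sec:phase} evaluates it for two kinds of periphery, and Section~\ref{sec:con} lists what remains open.

\section{Nearly equitable core-periphery graphs}\label{sec:model}

Fix $k\ge3$ and put $K=k-1$. Take a uniformly random $k$-regular graph on $N_c$ core nodes and attach $D_v$ leaves to each node $v$. The $D_v$ are independent copies of a non-negative integer variable $D$, whose law depends on a parameter $k'$. We assume throughout:

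\begin{quote}
\textbf{(H)} As $k'\to\infty$, each moment of $(D-k')/\sqrt{k'}$ stays bounded, and this variable converges in law to a variable $V$. The law of $V$ has a continuous, strictly positive density $\rho$ with $\rho(v)\le C/(1+v^2)$.
\end{quote}
For example, if $D$ is Poisson with mean $k'$, then $V$ is standard Gaussian.

Let $N_c\to\infty$ with $k$ and $k'$ fixed. Seen from a uniform core node, the graph converges locally to a tree $\mathcal T$ with root $o$, namely the $k$-regular tree with $D_v$ leaves added at each node. Its adjacency operator $A$ is a bounded perturbation of a direct sum of finite stars. It is therefore essentially self-adjoint on finitely supported functions.

Functions on the leaves that sum to zero on every star lie in the kernel of $A$. Their orthogonal complement is generated under $A$ by the vectors $\delta_v$ of the core nodes. Away from zero, the spectral type is thus determined by the spectral measures $\sigma_v$ of these vectors, which all have the same law. Since $\mathcal T$ is bipartite, $A$ is unitarily equivalent to $-A$, and we only consider $\lambda>0$.

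For a compact interval $I$, let
\[
\Lambda(I)=\{\lambda>0:\mu(\lambda)\in I\}.
\]
Uniformly on this set, $\lambda/\sqrt{k'}\to1$. Hence $\lambda-D/\lambda=\mu-(D-k')/\lambda$ is close in law to $\mu-V$, although it is supported on a lattice.

For large $k'$, the spectrum of $A$ almost surely contains $\Lambda(I)$. Indeed, since $\rho>0$, for each $\lambda\in\Lambda(I)$ some possible value $d$ of $D$ satisfies $|\lambda-d/\lambda|<2\sqrt K$. Then $\lambda$ lies in a band of the equitable tree with $d$ leaves per node. The tree $\mathcal T$ contains arbitrarily large balls of that tree, and Weyl's criterion applies.

\section{Spectral type with the cavity method}\label{sec:cavity}

\subsection{The stability criterion}

For $\Im z>0$, let $\Delta_v$ be the diagonal entry at $v$ of $(z-A)^{-1}$ after the edge from $v$ towards $o$ is cut. Each leaf contributes $1/z$ to the cavity equation \cite{RKPT}, so
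\begin{equation}\label{eq:cav}
\Delta_v=\Big(z-\frac{D_v}{z}-\sum_{w}\Delta_w\Big)^{-1}.
\end{equation}
The sum is over the $K$ core children of $v$, and its terms are independent copies of $\Delta_v$. The resolvent entry $G_{oo}(z)$ is given by the same formula with $k$ terms.

For a law $\pi$ on $\R$, let $T_\mu\pi$ be the law of $1/X$, where
\[
X=\mu-V-\sum_{i=1}^K\Delta_i ,
\]
the $\Delta_i$ have law $\pi$, and all variables are independent. A \emph{real cavity law} at $\mu$ is a fixed point of $T_\mu$. Put $B=1+\sup\rho$. Let $\mathcal K$ be the weakly compact convex set of laws with $\Pp(|\Delta|>t)\le2B/t$ for all $t>0$. The map $T_\mu$ sends $\mathcal K$ continuously into itself, so real cavity laws exist by the Schauder--Tychonoff theorem. We do not need uniqueness.

Given a real cavity law $\nu$, set $U=\mu-V-\sum_{i=1}^{K-1}\Delta_i$. The densities $f_X$ and $f_U$ are continuous, positive and at most $B$. The density of $\nu$ is $f_X(1/y)/y^2\le B/y^2$. A sum is large only if one summand is large, and integrating out that summand gives $f_X(x),f_U(x)\le C/(1+x^2)$. Consequently, for $0<s<1$,
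\begin{equation}\label{eq:F}
c\,(1+|a|)^{-s}\le F(a):=\E|U-a|^{-s}\le C\,(1+|a|)^{-s}.
\end{equation}

Going up a path of the tree, the cavity variables form the Markov chain
\begin{equation}\label{eq:chain}
b_0=a,\qquad b_j=(U_j-b_{j-1})^{-1},
\end{equation}
where the $U_j$ are independent copies of $U$. The law $\nu$ is stationary for it. Define
\[
M_n(s)=\sup_{a\in\R}\E_a|b_1\cdots b_n|^s,\qquad
\theta(\nu)=\inf_{0<s<1,\ n\ge1}M_n(s)^{1/n},\qquad
\Theta(\mu)=\inf_\nu\theta(\nu),
\]
where the last infimum is over the real cavity laws at $\mu$. The Markov property gives $M_{n+m}\le M_nM_m$.

\begin{theorem}\label{thm:main}
Let $k\ge3$, assume (H), and let $I$ be a compact interval. The following hold for all sufficiently large $k'$, with $\Lambda=\Lambda(I)$.

(i) If $K\Theta>1$ on $I$, then almost surely the spectrum of $A$ in $\Lambda$ is purely absolutely continuous.

(ii) If $K\Theta<1$ on $I$, then almost surely the spectral subspace of $\Lambda$ is spanned by exponentially decaying eigenvectors. Moreover $\E\sigma_o$ has a bounded density on $\Lambda$, and for some $c>0$,
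\begin{equation}\label{eq:dyn}
\E\sum_{i\in\mathcal T}e^{c\,\mathrm{dist}(o,i)}\sup_{t\in\R}
\big|\langle\delta_i,e^{-\mathrm itA}\mathbf 1_\Lambda(A)\delta_o\rangle\big|^2<\infty .
\end{equation}
\end{theorem}

In the proof we use that $(b_1\cdots b_n)^{-1}=P(U_1-a,U_2,\dots,U_n)$, where $P$ is the determinant of the tridiagonal matrix with the given diagonal and off-diagonal entries $1$. Almost everywhere,
\begin{equation}\label{eq:det}
P(u_1,\dots,u_n)=P(u_1,\dots,u_{j-1})\,P(u_{j+1},\dots,u_n)\,(u_j-r_j),
\end{equation}
where $r_j$ is real and does not depend on $u_j$.

\subsection{Resonances}

In this subsection $\nu$ is a real cavity law with $K\theta>1$, where $\theta=\theta(\nu)$. Constants may depend on $\nu$. Let $J=\{b:1/2\le|b|\le2\}$. The first lemma rests on a reflection symmetry that goes back to \cite{AAT}.

\begin{lemma}\label{lem:path}
Let $p_\ell$ be the probability that the stationary chain \eqref{eq:chain} has $b_1,b_\ell\in J$ and $|b_1\cdots b_\ell|\ge2$. Then $\sup_\ell K^\ell p_\ell=\infty$.
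\end{lemma}

\begin{proof}
Choose $s<1$ with $K\theta^{1/s}>1$. On sequences with $b_1,b_n\in J$, consider the measure
\[
d\mathfrak m_n=\prod_{j=2}^nf_U(b_{j-1}+1/b_j)\prod_{j=1}^n\frac{db_j}{|b_j|}.
\]
It is invariant under $b_j\mapsto1/b_{n+1-j}$, which sends $\tau=b_1\cdots b_n$ to $1/\tau$. Put $\Phi_n(r)=\int|\tau|^{r-1}d\mathfrak m_n$. On these sequences, the chain started at $0$ has density $f_U(1/b_1)|\tau|^{-1}$ with respect to $\mathfrak m_n$. Thus $\Phi_n(2)=\Phi_n(0)\le C$.

We next bound $\Phi_n(s)$ from below. By \eqref{eq:det},
\[
\E_a|b_1\cdots b_n|^s=\E\big[|P(U_2,\dots,U_n)|^{-s}F(a+r_1)\big].
\]
Apply this with $n$ and with $n+1$. By \eqref{eq:F}, for $a\in J$,
\begin{equation}\label{eq:start}
\E_a|b_1\cdots b_n|^s\ge c\,\E_0|b_1\cdots b_n|^s\ge c'M_{n+1}(s)\ge c'\theta^{n+1}.
\end{equation}
For a large constant $C_0$ and every $a$, the event $\{|U|\le C_0,\ |U-a|\ge1/C_0\}$ has probability at least $1/2$. From any point of $[-C_0,C_0]$, the chain enters $J$ with probability bounded below. Therefore
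\[
\E_a\big[|b_1b_2|^s;\,b_2\in J\big]\ge c(1+|a|)^{-s}\ge c'\,\E_a|b_1|^s .
\]
Using this for the last two steps, and then \eqref{eq:start}, gives $\Phi_n(s)\ge c\theta^n$. H\"older's inequality $\Phi_n(s)\le\Phi_n(1)^s\Phi_n(0)^{1-s}$ now shows that $K^n\Phi_n(1)$ grows exponentially.

The total mass of $\mathfrak m_n$ is $\Phi_n(1)$. Since $\Phi_n(0)$ and $\Phi_n(2)$ are bounded, for large $n$ at least half of this mass has $|\log|\tau||\le2n\log K$. So some unit interval of values of $\log|\tau|$ has mass at least $c\Phi_n(1)/n$. By symmetry, so does its mirror image.

Join a sequence of the first kind to one of the second kind through a single site with $b\in[6,7]$. The two products cancel up to a factor $e$, so the whole product has modulus at least $6/e>2$. The densities at the start and at the junction are bounded below. Hence $p_{2n+1}\ge c\Phi_n(1)^2/n^2$, which proves the lemma.
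\end{proof}

\begin{lemma}\label{lem:Z}
Let $(\Delta,Z)$ take values in $\R\times[0,\infty]$, with $\Delta$ of law $\nu$. Suppose that, for some $\zeta\in[0,\infty]$, its law is invariant under
\begin{equation}\label{eq:Z}
\Delta=\Big(\mu-V-\sum_{i=1}^K\Delta_i\Big)^{-1},\qquad
Z=\Delta^2\Big(\zeta+\sum_{i=1}^KZ_i\Big).
\end{equation}
If $\Pp(Z\ge1)>0$, then $Z=\infty$ almost surely.
\end{lemma}

\begin{proof}
Put independent copies of $(\Delta,Z)$ at the bottom of a finite $K$-ary tree and apply \eqref{eq:Z} upwards. Read downwards, the $\Delta_v$ form a branching Markov chain. Given all their values down to some level, the subtrees below that level are independent. Given $\Delta_v=b$, the pairs at the children of $v$ have density
\[
\rho\Big(\mu-1/b-\sum_w\Delta_w\Big)\Big/f_X(1/b)
\]
with respect to the product law. Since $\rho$ is positive and continuous, there are $c_0,c_1>0$ such that, for every $b\in J$:
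\begin{itemize}
\item the conditional law of $(\Delta_w)_w$ is at least $c_0\,\nu(\cdot\,|J)^{\otimes K}$;
\item $\Pp(Z_v\ge1/4\mid\Delta_v=b)\ge c_1$.
\end{itemize}

By Lemma~\ref{lem:path}, choose $\ell$ with $c_0K^\ell p_\ell>1$. Call $x$ a successor of $v$ if it lies $\ell$ levels below $v$, $\Delta_x\in J$, and $\prod_{u\in(v,x]}|\Delta_u|\ge2$. Whenever $\Delta_v\in J$, the number of successors of $v$ stochastically dominates one fixed variable of mean at least $c_0K^\ell p_\ell$. The generations of successors therefore dominate a supercritical Galton--Watson process.

Take a tree of depth greater than $m\ell$. With probability at least some $p_0>0$, independent of $m$, the root has $\Delta\in J$ and has an $m$-th generation successor $x$. With conditional probability at least $c_1$, the first such $x$ has $Z_x\ge1/4$. Iterating \eqref{eq:Z} then gives $Z\ge4^m/64$ at the root. Letting $m\to\infty$ shows that $\Pp(Z=\infty)\ge p_0c_1$.

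Finally, \eqref{eq:Z} implies $\Pp(Z<\infty)\le\Pp(Z<\infty)^K$. As this probability is less than one, it is zero.
\end{proof}

\subsection{The extended phase}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $z=\lambda+\mathrm i\eta$ with $\lambda\in\Lambda$ and $0<\eta\le1$. Write $Y_v=-\Im\Delta_v>0$ and $u_v=z-D_v/z$. By \eqref{eq:cav},
\begin{equation}\label{eq:Y}
Y_v=|\Delta_v|^2\Big(\eta\big(1+D_v/|z|^2\big)+\sum_wY_w\Big).
\end{equation}
Let $H(t)=\Pp(Y\le t)$ and $\delta=1/(4k^2)$.

\emph{Step 1.} We claim that there is $t_0>0$ with $H(t_0)\le\delta$ for all large $k'$ and all such $z$. Otherwise there is a sequence of parameters with $k'\to\infty$ along which a $\delta$-quantile $q>0$ of $Y$ tends to zero. As in \cite{ASW}, we normalize by $q$.

The variables $\Delta$ are tight, because $\Re u_v$ is independent of the children and asymptotically has a bounded density. Pass to a subsequence along which $\mu$ and $\eta$ converge, $2\eta/q\to\zeta\in[0,\infty]$, and $(\Delta,Y/q)$ converges in law to $(\Delta,Z)$ on $\mathbb C\times[0,\infty]$. The limit satisfies $\Delta=(\mu+2\mathrm i\eta-V-\sum_i\Delta_i)^{-1}$ in law.

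The probability $p$ that this $\Delta$ is real satisfies $\delta\le p\le p^K$. Thus $p=1$, $\eta=0$, and the law of $\Delta$ is a real cavity law at a point of $I$. By \eqref{eq:Y}, the limit satisfies \eqref{eq:Z}. It also has $\Pp(Z\le1)\ge\delta$ and $\Pp(Z\ge1)\ge1-\delta$. This contradicts Lemma~\ref{lem:Z}.

\emph{Step 2.} We improve this to a power bound. Suppose that $|u_v|\le R$, where $R\ge1$. If every child has $|\Delta_w|\le R$, then $Y_v\ge\max_wY_w/(kR)^2$. Otherwise let $w$ maximize $|\Delta_w|$. Then
\[
Y_v\ge\frac{Y_w}{k^2|\Delta_w|^2}\ge k^{-2}\sum_{w'}Y_{w'},
\]
where $w'$ runs over the children of $w$. It follows that
\[
H(t)\le\Pp(|u_v|>R)+H(k^2R^2t)^K+KH(k^2t)^K .
\]
Take $R=t^{-1/10}$. The moments of $u_v$ are uniformly bounded, so $H(t)\le t/2+kH(t^{3/4})^2$ for small $t$.

Decrease $t_0$ if necessary and set $t_j=t_0^{(4/3)^j}$. Since $H(t_j)\le\delta$, we have $H(t_{j+1})\le\max\{t_{j+1},H(t_j)^{3/2}\}$. By induction,
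\[
H(t_j)\le\max\{t_j,\delta^{(3/2)^j}\}.
\]
The maximum equals $t_j$ for large $j$. Hence $H(t)\le t^{3/4}$ for small $t$, uniformly in $z$.

\emph{Step 3.} We have $|G_{oo}|\le1/\sum_{w\sim o}Y_w$, with $k\ge3$ independent terms in the sum. Thus $\Pp(|G_{oo}|\ge1/t)\le t^{9/4}$ for small $t$, and $\sup_z\E|G_{oo}(z)|^2<\infty$. By Fatou's lemma,
\[
\liminf_{\eta\downarrow0}\int_\Lambda|G_{oo}(\lambda+\mathrm i\eta)|^2d\lambda<\infty
\]
almost surely. As in \cite{Kl}, this implies that $\sigma_o$ has an $L^2$ density in the interior of $\Lambda$. The moment bound also excludes atoms at the two endpoints.
\end{proof}

\subsection{Smoothing of the discrete disorder}

Fix $\mu_0$ and a real cavity law $\nu$ at $\mu_0$, and write $T=T_{\mu_0}$. Let $\widetilde T$ be the same map with $\mu_0-V$ replaced by the discrete variable $\lambda-D/\lambda$. In this subsection, \emph{the limit} means $k'\to\infty$ and $\mu(\lambda)\to\mu_0$.

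\begin{lemma}\label{lem:smooth}
There is a set $\mathcal R\subset\mathcal K$ containing $\nu$, consisting of laws whose densities are bounded by a constant $B_1\ge B$ and form a relatively compact subset of $L^1$. Sufficiently near the limit, $\widetilde T\mathcal R\subset\mathcal R$.
\end{lemma}

\begin{proof}
Describe a law by its density $g$, or by the density $f(x)=g(1/x)/x^2$ of the reciprocal. The map $g\mapsto f$ is an isometry of $L^1$. Define $\mathcal R$ by three conditions:
\begin{itemize}
\item[(a)] $f(x)\le\min\{B,B_1/x^2\}$, or equivalently $g(y)\le\min\{B_1,B/y^2\}$;
\item[(b)] $\|\hat f\|_1\le2\pi B_1$;
\item[(c)] $\int_{|\xi|>L}|\hat f(\xi)|^2d\xi\le C_1B_1^3L^{-2/5}$ for all $L>0$.
\end{itemize}
Here $C_1$ is a large absolute constant. By (a), (c) and the Kolmogorov--Riesz criterion, the functions $f$ form a relatively compact subset of $L^2$. By (a), this set is also relatively compact in $L^1$.

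Convolution with a fixed $L^1$ function turns weak convergence of laws into $L^1$ convergence, uniformly over compact sets of functions. So for $1\le j\le K$, the densities of
\begin{equation}\label{eq:compare}
\lambda-D/\lambda-\sum_{i\le j}\Delta_i
\qquad\text{and}\qquad
\mu_0-V-\sum_{i\le j}\Delta_i
\end{equation}
have $L^1$ distance tending to zero in the limit, uniformly over laws of $\Delta_i$ in $\mathcal R$. For $j\ge2$, the additional bounded factor $g$ makes their $L^\infty$ distance tend to zero too.

Let $f_*$ be the density of the first variable in \eqref{eq:compare} with $j=K$. We must check (a)--(c) for $f_*$. Since $K\ge2$, we have $|\hat f_*|\le|\hat g|^2$. Plancherel's identity gives $\|\hat g\|_2^2\le2\pi B_1$, which proves (b).

The phase $\xi/x-\omega x$ has second derivative of modulus at least $2|\xi|/R^3$ on $0<|x|\le R$. Van der Corput's lemma therefore gives, for every $\omega$,
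\[
\Big|\int_{-R}^Re^{\mathrm i(\xi/x-\omega x)}dx\Big|\le C(R^3/|\xi|)^{1/2}.
\]
In $\hat g(\xi)=\int e^{\mathrm i\xi/x}f(x)\,dx$, use Fourier inversion and (b) on $[-R,R]$, and (a) outside. With $R=|\xi|^{1/5}$ this yields $|\hat g(\xi)|\le CB_1|\xi|^{-1/5}$. Hence $\int_{|\xi|>L}|\hat g|^4\le C_1B_1^3L^{-2/5}$, which proves (c).

Near the limit, the $L^\infty$ comparison gives $f_*\le B$. By (H), there is $x_0\ge4(|\mu_0|+1)$, independent of $B_1$, such that
\[
\Pp\big(|D-k'|/\lambda\ge|x|/4\big)\le1/(2x^2)\qquad(|x|\ge x_0).
\]
For the sum to equal such an $x$, either this event occurs or some $|\Delta_i|$ is at least $|x|/(2K)$. Integrating out one $\Delta_i$ in each case gives
\[
x^2f_*(x)\le B_1/2+4BK^3\qquad(|x|\ge x_0).
\]
So (a) holds if $B_1\ge\max\{Bx_0^2,8BK^3\}$.

Finally, take $B_1$ large enough that $\nu$ satisfies (a). The derivation of (b) used only (a), and that of (c) used only (a) and (b). Neither used the law of the potential. Since $T\nu=\nu$, we get $\nu\in\mathcal R$.
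\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $K\theta(\nu)<1$. There are $s\in(0,1)$, $\vartheta<1/K$ and $C$ such that the following holds near the limit. Let the chain \eqref{eq:chain} be driven by independent variables of the form $\lambda-D/\lambda-\sum_{i<K}\Delta_i$. Suppose that, at each step, the common law of the $\Delta_i$ is $\widetilde T^m\nu$ for some $m\ge0$. Then
\[
\sup_a\E_a|b_1\cdots b_\ell|^s\le C\vartheta^\ell\qquad\text{for all }\ell .
\]
\end{lemma}

\begin{proof}
Choose $s$ and $n$ with $K^nM_n(s)\le1/4$. For any function $h$ and any real $r$,
\[
\int|h(u)|\,|u-r|^{-s}du\le C_s\|h\|_\infty^s\|h\|_1^{1-s}.
\]
Using \eqref{eq:det}, we may therefore change the laws of $U_1,\dots,U_n$ one at a time. There is $\varepsilon>0$ such that
\begin{equation}\label{eq:open}
K^n\sup_a\E_a|b_1\cdots b_n|^s\le1/2
\end{equation}
whenever the $U_j$ are independent, with densities bounded by $B_1$ and within $\varepsilon$ of $f_U$ in $L^1$.

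Let $d(\pi,\pi')$ be the infimum of $\E|\Delta-\Delta'|^{s/2}$ over couplings. It metrizes weak convergence on $\mathcal K$. Run $n$ levels of the recursion defining $T$ twice, with the same potentials, starting from independent coupled pairs of laws $\nu$ and $\pi$. The identity $\Delta_v-\Delta_v'=\Delta_v\Delta'_v\sum_w(\Delta_w-\Delta'_w)$ gives
\[
\Delta_o-\Delta_o'=\sum_{|x|=n}\tau_x\tau_x'\,(\Delta_x-\Delta_x'),
\]
where $\tau_x$ and $\tau_x'$ are the products over the $n$ ancestors of $x$.

If $\pi$ is close to $\nu$, then \eqref{eq:open} applies to both products. Condition on $(\Delta_x,\Delta_x')$ and use the Cauchy--Schwarz inequality and the subadditivity of $t^{s/2}$. This gives
\[
d(T^n\pi,\nu)\le d(\pi,\nu)/2 .
\]

By the comparison \eqref{eq:compare}, $d(\widetilde T\pi,T\pi)\to0$ uniformly on $\mathcal R$. Also, $T$ is uniformly continuous on $\mathcal K$. So for each small $r>0$, the set $\{\pi\in\mathcal R:d(\pi,\nu)\le r\}$ is invariant under $\widetilde T^n$ near the limit. Continuity controls the intermediate iterates, and hence $\sup_md(\widetilde T^m\nu,\nu)\to0$.

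The driving variables in the statement have densities bounded by $B_1$, because $K-1\ge1$. By \eqref{eq:compare} and the last conclusion, these densities are within $\varepsilon$ of $f_U$ near the limit. Applying \eqref{eq:open} to consecutive blocks proves the lemma with $\vartheta=2^{-1/n}/K$.
\end{proof}

\subsection{The localized phase}

We use eigenfunction correlators as in \cite{A94}. The usual average over a single-site potential is unavailable, so we count zeros in the energy variable instead.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\mu_0\in I$, choose $\nu$ with $K\theta(\nu)<1$. For large $k'$, Lemmas~\ref{lem:smooth} and~\ref{lem:stable} hold for $\mu(\lambda)$ in a fixed open interval about $\mu_0$. Let $\Lambda'$ be the corresponding open interval of $\lambda$. By compactness of $I$, finitely many such intervals suffice.

Let $A_n$ be the adjacency matrix of the core ball of radius $n$ together with its leaves. At each core node at distance $n$, add a diagonal entry equal to a sum of $K$ independent variables of law $\nu$. These entries do not depend on $\lambda$. For each fixed $\lambda\in\Lambda'$, the cavity variables of $A_n$ have laws of the form $\widetilde T^m\nu$.

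For a core node $y$, put $\tau_y(\lambda)=\prod_{u\in(o,y]}\Delta_u(\lambda)$. This rational function equals $G_{yo}/G_{oo}$. Let $P_\lambda$ be the eigenprojections of $A_n$, and let $X_o=1/G_{oo}$. The zeros of $X_o$ are the eigenvalues with $P_\lambda(o,o)>0$. At these zeros,
\[
X_o'(\lambda)=1/P_\lambda(o,o),\qquad P_\lambda(y,o)=\tau_y(\lambda)P_\lambda(o,o).
\]
Define $Q_{n,r}(y)=\sum P_\lambda(o,o)|\tau_y(\lambda)|^r$, summing over the zeros in $\Lambda'$. Then
\[
Q_{n,s}(y)\le\liminf_{t\downarrow0}\frac1{2t}\int_{\Lambda'}
\mathbf 1\{|X_o(\lambda)|\le t\}\,|\tau_y(\lambda)|^s\,d\lambda .
\]
At fixed $\lambda$, one summand of $X_o$ comes from a branch not containing $y$. It is independent of the other summands and of $\tau_y$, and its density is at most $B_1$. Fatou's lemma and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:corr}
\E Q_{n,s}(y)\le CB_1|\Lambda'|\,\vartheta^{|y|},
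\end{equation}
where $|y|=\mathrm{dist}(o,y)$.

Since $P_\lambda(y,o)^2\le P_\lambda(o,o)P_\lambda(y,y)$, both $Q_{n,1}$ and $Q_{n,2}$ are at most $1$. H\"older's inequality then gives $Q_{n,1}^2\le Q_{n,1}^{2-s}\le Q_{n,s}$.

The operators $A_n$ converge to $A$ in the strong resolvent sense, since they eventually agree with $A$ on each finitely supported function. Let $Q(y)$ be the total variation on $\Lambda'$ of the spectral measure of $A$ between $\delta_y$ and $\delta_o$. Total variation on an open set is lower semicontinuous, so $Q(y)\le\liminf_nQ_{n,1}(y)$. Hence
\[
\E Q(y)^2\le C\vartheta^{|y|}.
\]
Taking $y=o$ in \eqref{eq:corr}, for arbitrary open subintervals, shows in the same way that $\E\sigma_o$ has a bounded density.

If $i$ is a leaf of $y$, then $A\delta_i=\delta_y$, so $Q(i)\le Q(y)$ because $\lambda>1$. Since $Q\le1$, we have $\E[D_yQ(y)^2]\le\|D\|_p(\E Q(y)^2)^{1-1/p}$ for every $p>1$. Choose $p$ with $K\vartheta^{1-1/p}<1$. For small $c>0$ we obtain
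\[
\E\sum_{i\in\mathcal T}e^{c\,\mathrm{dist}(o,i)}Q(i)^2<\infty .
\]
This proves \eqref{eq:dyn}. It also shows that the orbit of $\mathbf 1_\Lambda(A)\delta_o$ under $e^{-\mathrm itA}$ is almost surely relatively compact. By the RAGE theorem, this vector lies in the pure point subspace. Each eigenvector $\mathbf 1_{\{\lambda\}}(A)\delta_o$ with $\lambda\in\Lambda'$ is bounded pointwise by $Q$, so it decays exponentially. The same holds with any core node in place of $o$, which completes the proof.
\end{proof}

The two phases can be detected in the finite graphs. Let $A^{(N_c)}$ be the adjacency matrix and $o$ a uniform core node.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $I$ has positive length. The return probability
\[
\lim_{t_1\to\infty}\lim_{N_c\to\infty}\frac1{t_1}\int_0^{t_1}
\E\big|\langle\delta_o,e^{-\mathrm itA^{(N_c)}}\mathbf 1_\Lambda(A^{(N_c)})\delta_o\rangle\big|^2dt
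\]
is zero in case (i) and positive in case (ii).
\end{corollary}

\begin{proof}
Local convergence implies that the spectral measure at $o$ converges in law to $\sigma_o$ \cite{BL}. The endpoints of $\Lambda$ are almost surely not atoms. By Wiener's theorem, the limit equals $\E\sum_{\lambda\in\Lambda}\sigma_o(\{\lambda\})^2$. Finally, $\E\sigma_o(\Lambda)>0$, because $\Lambda$ lies in the spectrum and all core nodes are alike.
\end{proof}

\section{Phase diagrams of core-periphery graphs}\label{sec:phase}

We record two bounds. Jensen's inequality for the stationary chain gives
\begin{equation}\label{eq:lyap}
\theta(\nu)\ge\min\{1,e^{-L}\},\qquad L=\E\log|X| .
\end{equation}
The identity $(b_1b_2)^{-1}=U_2(U_1-a-1/U_2)$ gives
\begin{equation}\label{eq:two}
\theta(\nu)^2\le F(0)\sup_aF(a).
\end{equation}
The density of $U-\mu$ is $O(1/(1+x^2))$ uniformly in $\mu$ and $\nu$. So \eqref{eq:two} shows that $\Theta(\mu)\to0$ as $|\mu|\to\infty$, and case (ii) occurs for every $k\ge3$.

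\subsection{A Poisson periphery}

\begin{theorem}\label{thm:poisson}
There are absolute constants $k_0$ and $C_*$ with the following property. Let $k\ge k_0$ and $R>0$, and let $D$ be Poisson with mean $k'\ge k'_0(k,R)$. Then almost surely the spectrum of $A$ is purely absolutely continuous on
\[
\{\lambda\neq0:|\mu(\lambda)|\le k-C_*k^{-1/2}\},
\]
and pure point, with exponentially decaying eigenvectors, on
\[
\{\lambda\neq0:k+C_*k^{-1/2}\le|\mu(\lambda)|\le R\}.
\]
\end{theorem}

The solutions of $|\mu(\lambda)|=k$ are $\pm\lambda_+$ and $\pm\lambda_-$. The value $k$ is the one familiar from weak continuous disorder \cite{A94,AW}.

\begin{proof}
Here $\rho=\gamma$, the standard Gaussian density, so $\Theta$ is even. Let $\mu\ge0$, let $\nu$ be any real cavity law, and write $S=\sum_{i\le K}\Delta_i$. All constants in this proof are absolute, and $K$ is large. By Theorem~\ref{thm:main}, it suffices to estimate $\theta(\nu)$.

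\emph{Step 1: large cavity variables are rare.} Let $p=\Pp(|X|<5)$, and consider an interval of length $10^{-3}$. If it meets $[-1/10,1/10]$, its $\nu$-mass is at most $1-p$. Otherwise its image under inversion has length at most $1/10$, and so its $\nu$-mass is at most $1/10$. In either case the mass is at most $1-p/2$.

The Kolmogorov--Rogozin inequality \cite{Ro} says that if no interval of a given length carries more than $1-\alpha$ of a law, then no such interval carries more than $C(K\alpha)^{-1/2}$ of its $K$-fold convolution. Thus $p\le C(Kp)^{-1/2}$, that is, $p\le CK^{-1/3}$.

For $|x-y|\le10$ and every $u$, we have $\gamma(x-u)^2\le C\gamma(y-u)$. Hence
\begin{equation}\label{eq:harnack}
f_X(x)\le C\,\Pp(X\in J')^{1/2}
\end{equation}
for any closed interval $J'$ of length $10$ containing $x$. It follows that $\Pp(|\Delta|>t)\le CK^{-1/6}/t$ for $t\ge1/5$. Put $W=|V|+\sum_i|\Delta_i|\mathbf 1\{|\Delta_i|>1/5\}$. Then
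\begin{equation}\label{eq:W}
|X-\mu|\le K/5+W,\qquad \E W^{9/10}\le CK^{5/6}.
\end{equation}
For $\mu\le2K/3$, this gives $L\le\log(13K/15)+CK^{-1/15}$. So $K\Theta>1$ there by \eqref{eq:lyap}. From now on, assume that $\mu\ge2K/3$.

\emph{Step 2: concentration.} Let $m=\sup_{|x|\le\mu/2}f_X(x)$. By \eqref{eq:harnack} and \eqref{eq:W}, $m\le C\mu^{-1/30}$. The density of $\nu$ is at most $m/y^2$ for $|y|\ge2/\mu$. We estimate $f_X(x)=\E\gamma(\mu-x-S)$ for $|x|\le\mu/2$ by sorting the terms of $S$ by size.
\begin{itemize}
\item The event that some $|\Delta_i|>\mu^{3/4}$ contributes at most $Km\mu^{-3/2}$, by integrating out that variable.
\item The sum of the $|\Delta_i|$ lying in $(2/\mu,\mu^{3/4}]$ has mean $O(Km\log\mu)=o(\mu)$ and variance at most $2Km\mu^{3/4}$. It exceeds $\mu/4$ with probability at most $Cm\mu^{-1/4}$.
\item The remaining terms have total size at most $3$.
\end{itemize}
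Therefore $m\le m/2+\gamma(\mu/5)$, and $m\le e^{-c\mu^2}$. In particular $\Pp(|S|>3)\le Km\mu$. The Gaussian tail of $V$ now gives
\begin{equation}\label{eq:conc}
\Pp\big(|\Delta-1/\mu|>\mu^{-3/2}\big)\le e^{-c\mu}.
\end{equation}

Put $u_0=\mu-K/\mu$. Outside an event of probability $e^{-c'\mu}$, we have $|S-K/\mu|\le2\mu^{-1/2}$. Apply Jensen's inequality off this event, and the Cauchy--Schwarz inequality with \eqref{eq:W} on it. This gives
\[
L\le\log(u_0+C\mu^{-1/2}).
\]
As a function of $\mu$, $u_0$ has slope at least $1$ and equals $K+1/k$ at $\mu=k$. So \eqref{eq:lyap} gives $K\Theta>1$ for $\mu\le k-C_*k^{-1/2}$, if $C_*$ is large enough.

\emph{Step 3: the upper bound.} Let $\mu\ge k$ and $s=1-\mu^{-2}$. Write $U-1/\mu=u_0-V+\xi$. By \eqref{eq:conc}, $|\xi|\le2\mu^{-1/2}$ except on an event of probability $e^{-c\mu}$. The contribution of that event to the density of $U-1/\mu$ at $u$ is at most $e^{-c\mu}$. By integrating out a large summand, it is also at most $CK^3(1+|u-u_0|)^{-2}$. So the density of $U-1/\mu$ is bounded by
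\[
\bar f(u)=\E\big[\gamma(u-u_0-\xi);\,|\xi|\le2\mu^{-1/2}\big]+\mu^{-10}(1+|u-u_0|)^{-3/2}.
\]
For $|u-u_0|>\log\mu$, the second term dominates the first term and its derivative. Thus $|\bar f'|\le C(\log\mu)\bar f$ almost everywhere. The function $\bar F(a)=\int\bar f(u)|u-a|^{-s}du$ therefore satisfies
\begin{equation}\label{eq:Fbar}
\bar F(a+t)\le e^{C|t|\log\mu}\bar F(a),\qquad
c\le(1+|a-u_0|)^s\bar F(a)\le C\mu^2 .
\end{equation}

Define the positive operator
\[
\mathcal Lh(a)=\int\bar f(u)\,|u+1/\mu-a|^{-s}\,h\Big(\frac1{u+1/\mu-a}\Big)du .
\]
Then $M_n(s)\le\sup\mathcal L^n1$ and $\mathcal L1\le2\bar F$. Exchanging the two integrals gives
\[
\mathcal L\bar F(a)=\int\bar f(u)\,|u|^{-s}\,\bar F(a+1/u-1/\mu)\,du .
\]
We split this integral into three parts.

On $|u-u_0|\le\log\mu$, we have $|1/u-1/\mu|\le C\mu^{-2}\log\mu$ and
\[
|u|^{-s}=\frac1{u_0}\Big(1-\frac{u-u_0}{u_0}+O(\mu^{-2}\log^2\mu)\Big).
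\]
The integral of $(u-u_0)\bar f(u)$ over this region is $O(\mu^{-1/2})$. By \eqref{eq:Fbar}, the region contributes at most $(1+C\mu^{-3/2})\bar F(a)/u_0$.

The rest of $\{|u|\ge1\}$ has $\bar f$-mass $O(\mu^{-10})$. By \eqref{eq:Fbar}, it contributes at most $C\mu^{-8}\bar F(a)$.

For $|u|<1$, put $a'=a-1/\mu-u_0$. This region contributes at most
\[
C\mu^{-8}\int_{-1}^1|a'u+1|^{-s}du\le C\mu^{-6}(1+|a'|)^{-s}\le C\mu^{-6}\bar F(a).
\]

Altogether $\mathcal L\bar F\le(1+C\mu^{-3/2})\bar F/u_0$, and so $\theta(\nu)\le(1+C\mu^{-3/2})/u_0$. If $\mu\ge k+C_*k^{-1/2}$, then $u_0\ge K+C_*k^{-1/2}$. For $C_*$ large enough, this gives $K\Theta<1$.
\end{proof}

\subsection{A prescribed phase diagram}

A broader periphery leads to the strong disorder regime of \cite{AAT,Ba,AL}, where the spectral type follows the local size of $\rho$. Rough estimates are enough for our purpose.

\begin{theorem}\label{thm:design}
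Let $E\subset\R$ be a non-empty finite union of compact intervals of positive length, and let $\delta,R>0$. For every sufficiently large $k$, and then every sufficiently large integer $k'$, there is a law of $D$ on $\{0,\dots,2k'\}$ with the following property. Put $\kappa=K(\log K)^{3/4}$ and $x=\mu(\lambda)/\kappa$. Almost surely the spectrum of $A$ contains all $\lambda>0$ with $|x|\le R$. Within this range, it is purely absolutely continuous where $\mathrm{dist}(x,\R\setminus E)\ge\delta$, and pure point where $\mathrm{dist}(x,E)\ge\delta$.
\end{theorem}

\begin{proof}
Let $V$ be the sum of a uniform variable on $\kappa E$ and an independent standard Gaussian. Let $D$ be $\lfloor k'+\sqrt{k'}\,V\rfloor$, clipped to $[0,2k']$. Then (H) holds, and it remains to estimate $\Theta$. Constants may depend on $E$ and $\delta$.

Since $\rho\le C/\kappa$, every real cavity law has $\Pp(|\Delta|>1)\le C/\kappa$. The sum $S'$ of $K-1$ independent copies therefore satisfies
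\begin{equation}\label{eq:side}
\Pp(|S'|>K)\le C(\log K)^{-3/4}.
\end{equation}
Note also that $K=o(\kappa)$.

Suppose that $\mathrm{dist}(x,\R\setminus E)\ge\delta$. For $|a|\le1$, the density of $U-a$ is at least $c/\kappa$ on $[1,\delta\kappa/2]$. Restrict the chain to paths with every $1/b_j$ in this interval. For all $s<1$ and all $n$,
\[
M_n(s)\ge\Big(\frac c\kappa\int_1^{\delta\kappa/2}\frac{du}u\Big)^n .
\]
Hence $K\Theta\ge c(\log K)^{1/4}>1$ for large $K$.

Suppose instead that $\mathrm{dist}(x,E)\ge\delta$, and take $s=1-1/\log\kappa$. The bound on $\rho$ gives $\E[|U-a|^{-s}\mid S']\le C\log K/\kappa$ for every $a$. If $|S'|\le K$, then $U$ is a variable of modulus at least $\delta\kappa/2$ plus an independent standard Gaussian. In that case $\E[|U|^{-s}\mid S']\le C/\kappa$. By \eqref{eq:side}, $F(0)\le C(\log K)^{1/4}/\kappa$. Now \eqref{eq:two} gives $(K\Theta)^2\le C(\log K)^{-1/4}<1$ for large $K$.

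Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

Fluctuations in the number of leaves are enough to produce localization transitions, without any random weights. Under (H) and for large $k'$, the real cavity equations determine the spectral type on supercritical and subcritical compact windows. For a Poisson periphery and large $k$, the equitable benchmark locates the transitions through its block eigenvalues. Other peripheries give unweighted trees of bounded degree with as many transitions as one wishes.

Three questions are left open. We have not shown that each transition window contains a single mobility edge. The threshold on $k'$ comes from compactness arguments and is not explicit. Finally, for finite graphs we have proved a statement about return probabilities, while the decay of individual eigenvectors is proved only on the limiting tree.

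\end{document}
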